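\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the calmness criteria for composite rank constraint systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian, Pan and Liu characterized the calmness of a partial perturbation of the
system $X\in\Omega$, $\rank(X)\le r$ by a local error bound and by the
subregularity of a lifted mapping, and deduced two normal cone criteria for it
from the Mordukhovich criterion. We prove these results in full from the
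definitions. The criteria come from one minimization followed by Fermat's rule
for differentiable functions, and the characterizations come from the triangle
inequality. The proof uses no Ekeland principle, no subdifferential or
coderivative calculus, and no iteration. Beyond elementary analysis it quotes
only the Eckart--Young formula. After a change of exponent, it also gives a
sharp bound on the calmness constant.
\end{abstract}

\noindent{\bf Keywords:} rank constraint; calmness; error bound; transversality

\noindent{\bf AMS:} 90C31; 49J53; 49K40

\section{Introduction}\label{sec1}

Write $\mathbb{X}$ for either the space $\mathbb{R}^{n\times m}$ $(n\le m)$ of
real matrices or the space $\mathbb{S}^n$ of real symmetric matrices, with the
trace inner product and the Frobenius norm $\|\cdot\|$. A closed set
$\Omega\subseteq\mathbb{X}$, an integer $r\in\{1,\ldots,n\}$ and a function
$f\colon\Omega\to\mathbb{R}$ define the problem
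\begin{equation}\label{prob}
 \min_{X\in\Omega}\big\{f(X)\ \ {\rm s.t.}\ \ \rank(X)\le r\big\},
\end{equation}
whose feasible set $\Gamma_r$ is supposed nonempty. If
$\sigma_1(X)\ge\cdots\ge\sigma_n(X)$ are the singular values of $X$, the
violation of the rank constraint can be measured by the nuclear norm minus the
Ky Fan $r$-norm,
\[
 \theta_r(X):=\|X\|_*-\|X\|_{(r)}={\textstyle\sum_{i>r}}\,\sigma_i(X).
\]
Perturbing this residual and keeping $\Omega$ fixed gives the multifunction
\[
 \mathcal{S}_r(\tau):=\{X\in\Omega\mid\theta_r(X)=\tau\}\quad(\tau\in\mathbb{R}),
 \qquad \mathcal{S}_r(0)=\Gamma_r .
\]

The calmness of $\mathcal{S}_r$ at $0$ matters because it makes $\theta_r$ an
exact penalty for \eqref{prob}. Bi and Pan \cite{BP16} obtained the underlying
error bound for three particular sets $\Omega$. Qian, Pan and Liu \cite{QPL}
treated an arbitrary closed $\Omega$. Their main result
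\cite[Theorem 3.1]{QPL} says that calmness at $0$ for $\overline X\in\Gamma_r$
is equivalent to a local error bound and to the subregularity of a lifted
mapping, and that it holds when $\Omega$ and the rank constraint set have no
opposite nonzero limiting normals at $\overline X$. A positive semidefinite
(PSD) version and a global version follow in \cite[Theorems 3.2 and 3.3]{QPL}.
They obtain the equivalences by a case analysis and a lemma on approximation in
the nuclear norm. For the criterion, they compute the normal cone to the graph
of the lifted mapping and invoke the Mordukhovich criterion
\cite[Theorem 9.40]{RW}, which carries the analytic difficulty.

For two general closed sets, the implication at stake is known as
``transversality implies subtransversality'', and it has other proofs. Kruger,
Luke and Thao \cite{KLT17} derive dual conditions for subtransversality from
Ekeland's principle and subdifferential sum rules. Drusvyatskiy, Ioffe and Lewis
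\cite[Sections 3--6]{DIL} start from an error bound in terms of slopes, for which
they also give a proof without Ekeland's principle. They combine it with a quoted
relation between slopes and limiting subgradients, deduce a contraction estimate
for alternating projections, and sum a geometric series. Both papers prove more
than is needed here. The shortest route we can extract from this literature has
two stages. One first applies Ekeland's principle, or the slope error bound, to
the distance between the sets. This gives a point $a$ that minimizes a function
perturbed by $\varepsilon\|\cdot-a\|$. The perturbation has a kink exactly at
$a$, so a nonsmooth sum rule, or an equivalent result, is then needed to produce
normal vectors. That result rests on a second variational argument.

The contribution of this paper is a proof in which the first stage is just the
existence of a minimizer and the second is just differentiation. For closed sets
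$A,B$ and a point $x\in A\setminus B$, we minimize
\[
 z\mapsto\dist(z,B)+\frac{2\dist(x,B)}{\dist(x,A\cap B)^2}\,\|z-x\|^2
 \quad\text{over }A .
\]
The weight keeps the minimizer out of $B$. Two ordinary gradients then supply the
required normals; see Proposition \ref{prop-key}. All the equivalences come from
one cycle of three implications, which serves the general and the PSD case alike.
In this way Theorems 3.1--3.3 of \cite{QPL} are proved under their original
hypotheses in Section \ref{sec3.1}, where they keep their numbers.

These theorems are not new, and the devices we combine have clear precedents.
Replacing Ekeland's principle by a coercive perturbation in finite dimensions
goes back to Hiriart-Urruty \cite{HU}; see also the smooth principle of Borwein
and Preiss \cite{BoP}. Producing normals from a distance plus a quadratic term is
Mordukhovich's method of metric approximations, as in his proof of the
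finite-dimensional extremal principle \cite[Section 2.1]{Mor}. Working within the
distance to the solution set, so that the new point stays infeasible, is the
standard device of Ioffe \cite{Ioffe}. The equivalences of Lemma \ref{lem-equiv}
are in \cite{KLT18} and \cite[Propositions 1 and 4]{KLT17}, and estimates like
those in its proof appear in \cite[Theorem 6.2]{DIL} and
\cite[Theorem 3.5]{ABR}. What we claim is the combination of these ideas into a
one-step proof, which we have not seen elsewhere.

\section{Notation and preliminaries}\label{sec2}

Put $\Lambda_r:=\{X\in\mathbb{X}\mid\rank(X)\le r\}$ and, when
$\mathbb{X}=\mathbb{S}^n$, $\Lambda_r^+:=\Lambda_r\cap\mathbb{S}^n_+$, where
$\mathbb{S}^n_+$ is the PSD cone. Both sets are closed. For a nonempty closed set
$S$, we denote by $\Pi_S(x)$ the nonempty set of points of $S$ nearest to $x$.
The distance to the empty set is $+\infty$, and $\mathbb{X}\times\mathbb{X}$
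carries the Euclidean product norm.

The Eckart--Young theorem \cite{EY} states that a singular value decomposition of
$X$, truncated after $r$ terms, is a nearest matrix of rank at most $r$, at
distance $(\sum_{i>r}\sigma_i(X)^2)^{1/2}$. For symmetric $X$ one may truncate by
keeping $r$ eigenvalues of largest modulus. The result is symmetric, and it is
PSD if $X$ is. Comparing the $\ell_1$ and $\ell_2$ norms, we get
\begin{align}
 \dist(X,\Lambda_r)&\le\theta_r(X)\le\sqrt n\,\dist(X,\Lambda_r)
   &&\text{for }X\in\mathbb{X},\label{EY1}\\
 \dist(X,\Lambda_r^+)&\le\theta_r(X)&&\text{for }X\in\mathbb{S}^n_+.\label{EY2}
\end{align}

\subsection{Calmness and subregularity}\label{sec2.1}

Let $\mathcal{M}$ be a closed-valued multifunction between Euclidean spaces, and
let $\overline z\in\mathcal{M}(\overline y)$. It is \emph{calm} at $\overline y$
for $\overline z$ if, for some $\gamma>0$,
\[
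 \dist(z,\mathcal{M}(\overline y))\le\gamma\|y-\overline y\|
 \quad\text{for all $(y,z)$ near $(\overline y,\overline z)$ with }z\in\mathcal{M}(y).
\]
It is \emph{subregular} at $\overline y$ for $\overline z$ if, for some $\kappa>0$,
\[
 \dist(y,\mathcal{M}^{-1}(\overline z))\le\kappa\dist(\overline z,\mathcal{M}(y))
 \quad\text{for all $y$ near }\overline y.
\]
A matrix $X\in\Omega$ lies in $\mathcal{S}_r(\tau)$ exactly when
$\tau=\theta_r(X)$, and $\theta_r(X)\to0$ as $X\to\overline X\in\Gamma_r$. So
$\mathcal{S}_r$ is calm at $0$ for $\overline X$ if and only if, for some
$\gamma>0$,
\begin{equation}\label{calm}
 \dist(X,\Gamma_r)\le\gamma\,\theta_r(X)
 \quad\text{for all $X\in\Omega$ near }\overline X.
\end{equation}

For closed sets $A,B\subseteq\mathbb{X}$, define the lifted mapping
\[
 \mathcal{F}_{A,B}(x,y):=\begin{cases}\{x-y\}&\text{if }(x,y)\in A\times B,\\
 \emptyset&\text{otherwise.}\end{cases}
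\]

\begin{lemma}\label{lem-equiv}
Let $A,B\subseteq\mathbb{X}$ be closed and let $\overline x\in C:=A\cap B$. The
following are equivalent:
\begin{itemize}
 \item[(a)] for some $\kappa>0$, $\dist(x,C)\le\kappa\dist(x,B)$ for all
            $x\in A$ near $\overline x$;
 \item[(b)] for some $\gamma>0$, $\dist(w,C)\le\gamma[\dist(w,A)+\dist(w,B)]$
            for all $w\in\mathbb{X}$ near $\overline x$;
 \item[(c)] $\mathcal{F}_{A,B}$ is subregular at $(\overline x,\overline x)$ for $0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $D:=\mathcal{F}_{A,B}^{-1}(0)=\{(z,z)\mid z\in C\}$. Then (c) says that, for
some $\kappa'>0$, $\dist((x,y),D)\le\kappa'\|x-y\|$ for all $(x,y)\in A\times B$
near $(\overline x,\overline x)$.

(a)$\Rightarrow$(c). For such a pair and $z\in\Pi_C(x)$,
\[
 \dist((x,y),D)\le\|x-z\|+\|y-z\|\le2\dist(x,C)+\|x-y\|\le(2\kappa+1)\|x-y\|.
\]

(c)$\Rightarrow$(b). Take $x\in\Pi_A(w)$ and $y\in\Pi_B(w)$. Both lie within
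$2\|w-\overline x\|$ of $\overline x$, and $\dist(x,C)\le\dist((x,y),D)$. So, for
$w$ near $\overline x$,
\[
 \dist(w,C)\le\|w-x\|+\kappa'\|x-y\|\le(1+\kappa')\big[\|w-x\|+\|w-y\|\big].
\]

(b)$\Rightarrow$(a). Take $w\in A$.
\end{proof}

\subsection{Normal cones}\label{sec2.2}

Let $S\subseteq\mathbb{X}$ be closed and $x\in S$. The Fr\'echet normal cone
$\widehat{\mathcal{N}}_S(x)$ consists of the vectors $v$ with
$\langle v,z-x\rangle\le o(\|z-x\|)$ as $z\to x$ in $S$. The limiting normal cone
$\mathcal{N}_S(x)$ consists of the limits of sequences
$v^k\in\widehat{\mathcal{N}}_S(x^k)$ with $x^k\to x$ in $S$. The only fact we need
about them is Fermat's rule: for a function $h$ differentiable at $x$,
\begin{equation}\label{fermat}
 x\text{ minimizes $h$ over }S\quad\Longrightarrow\quad
 -\nabla h(x)\in\widehat{\mathcal{N}}_S(x).
\end{equation}
It holds because $0\le h(z)-h(x)=\langle\nabla h(x),z-x\rangle+o(\|z-x\|)$ for
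$z\in S$.

\section{Calmness of $\mathcal{S}_r$ and an example}\label{sec3}

We first prove the three theorems, and then examine the constant that the
argument yields.

\subsection{Criteria for the calmness of $\mathcal{S}_r$}\label{sec3.1}

The next proposition replaces the appeal to the Mordukhovich criterion.

\begin{proposition}\label{prop-key}
Let $A,B\subseteq\mathbb{X}$ be closed and let $\overline x\in C:=A\cap B$. If
$[-\mathcal{N}_A(\overline x)]\cap\mathcal{N}_B(\overline x)=\{0\}$, then property
(a) of Lemma \ref{lem-equiv} holds.
\end{proposition}
\begin{proof}
Given $x\in A\setminus B$, put $s:=\dist(x,B)$ and $d:=\dist(x,C)$, so that
$0<s\le d\le\|x-\overline x\|$. Let
\[
 q(z):=2s\,\|z-x\|^2/d^2 .
\]
Let $a$ minimize the continuous coercive function $\dist(\cdot,B)+q$ over $A$,
and let $b\in\Pi_B(a)$. Comparison with $x$ gives $\|a-b\|+q(a)\le s$. Hence
\begin{equation}\label{close}
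 \|a-b\|\le d\quad\text{and}\quad\|a-x\|<d .
\end{equation}
The strict inequality shows that $a\notin C$, so $a\ne b$.

The point $b$ minimizes $\|a-\cdot\|$ over $B$. The point $a$ minimizes
$\|\cdot-b\|+q$ over $A$, since this function is at least $\dist(\cdot,B)+q$ and
equals it at $a$. As $a\ne b$, rule \eqref{fermat} applies to both, and gives
\begin{equation}\label{normals}
 u:=\frac{a-b}{\|a-b\|}\in\widehat{\mathcal{N}}_B(b),\qquad
 v:=-u-\nabla q(a)\in\widehat{\mathcal{N}}_A(a),\qquad
 \|u+v\|=\|\nabla q(a)\|\le\frac{4s}{d}.
\end{equation}

If (a) fails, there is a sequence of points $x\in A\setminus B$ tending to
$\overline x$ along which $s/d\to0$. By \eqref{close}, $a$ and $b$ tend to
$\overline x$ as well. Along a subsequence, $u$ tends to a unit vector
$\overline u$, and then $v\to-\overline u$ by \eqref{normals}. Thus
$\overline u\in[-\mathcal{N}_A(\overline x)]\cap\mathcal{N}_B(\overline x)$, a
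contradiction.
\end{proof}

The main theorem of \cite{QPL} is the case $(A,B)=(\Omega,\Lambda_r)$.

\begin{theorem}\label{thm1}
For $\overline X\in\Gamma_r$, each of the following is equivalent to the calmness
of $\mathcal{S}_r$ at $0$ for $\overline X$:
\begin{itemize}
 \item[(i)] for some $\gamma>0$ and all $X\in\mathbb{X}$ near $\overline X$,
 \[
  \dist(X,\Gamma_r)\le\gamma\big[\dist(X,\Omega)+\dist(X,\Lambda_r)\big];
 \]
 \item[(ii)] $\mathcal{F}_{\Omega,\Lambda_r}$ is subregular at
             $(\overline X,\overline X)$ for $0$.
\end{itemize}
All three properties hold if
\begin{equation}\label{crit1}
 [-\mathcal{N}_\Omega(\overline X)]\cap\mathcal{N}_{\Lambda_r}(\overline X)=\{0\}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{EY1} and \eqref{calm}, calmness is property (a) for the pair
$(\Omega,\Lambda_r)$, while (i) and (ii) are (b) and (c). Apply
Lemma \ref{lem-equiv} and Proposition \ref{prop-key}.
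\end{proof}

The PSD version groups the cone $\mathbb{S}^n_+$ with the rank constraint.

\begin{theorem}\label{thm2}
Suppose that $\mathbb{X}=\mathbb{S}^n$ and $\Omega=\mathbb{S}^n_+\cap\Xi$ with
$\Xi$ closed. For $\overline X\in\Gamma_r$, the following are equivalent, and they
imply that $\mathcal{S}_r$ is calm at $0$ for $\overline X$:
\begin{itemize}
 \item[(i)] for some $\beta>0$ and all $X\in\mathbb{S}^n$ near $\overline X$,
 \[
  \dist(X,\Gamma_r)\le\beta\big[\dist(X,\Xi)+\dist(X,\Lambda_r^+)\big];
 \]
 \item[(ii)] $\mathcal{F}_{\Xi,\Lambda_r^+}$ is subregular at
             $(\overline X,\overline X)$ for $0$.
\end{itemize}
Conversely, calmness implies (i) and (ii) provided that, for some $\kappa'>0$ and
all $X$ near $\overline X$,
\begin{equation}\label{cq}
 \dist(X,\Omega)\le\kappa'\big[\dist(X,\Xi)+\dist(X,\mathbb{S}^n_+)\big].
\end{equation}
With or without \eqref{cq}, properties (i), (ii) and calmness hold if
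\begin{equation}\label{crit2}
 [-\mathcal{N}_\Xi(\overline X)]\cap\mathcal{N}_{\Lambda_r^+}(\overline X)=\{0\}.
\end{equation}
\end{theorem}
\begin{proof}
Since $\Gamma_r=\Xi\cap\Lambda_r^+$, Lemma \ref{lem-equiv} and
Proposition \ref{prop-key} for the pair $(\Xi,\Lambda_r^+)$ give
\eqref{crit2}$\Rightarrow$(i)$\Leftrightarrow$(ii). Restricting (i) to
$X\in\Omega$ and using \eqref{EY2} gives \eqref{calm}. For the converse, insert
\eqref{cq} into Theorem \ref{thm1}(i). Both $\dist(X,\mathbb{S}^n_+)$ and
$\dist(X,\Lambda_r)$ are at most $\dist(X,\Lambda_r^+)$, so (i) follows with
$\beta=\gamma(1+\kappa')$.
\end{proof}

Compactness turns the local bounds into a global one.

\begin{theorem}\label{thm3}
Suppose that $\mathcal{S}_r$ is calm at $0$ for every point of $\Gamma_r$. Then
each compact set $\Delta\subseteq\mathbb{X}$ admits $\kappa>0$ such that
$\dist(X,\Gamma_r)\le\kappa\,\theta_r(X)$ for all $X\in\Delta\cap\Omega$.
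\end{theorem}
\begin{proof}
Otherwise there are $X^k\in\Delta\cap\Omega$ with
$\dist(X^k,\Gamma_r)>k\,\theta_r(X^k)$. The left side is bounded, so
$\theta_r(X^k)\to0$. A cluster point $\overline X$ of the sequence therefore lies
in $\Gamma_r$, and \eqref{calm} fails at $\overline X$ for every $\gamma$.
\end{proof}

\begin{remark}
In the arXiv version of \cite{QPL}, the proof of (i)$\Rightarrow$(ii) in
Theorem \ref{thm1} bounds the distance from $(X,Y)$ to
$\mathcal{F}_{\Omega,\Lambda_r}^{-1}(0)$ by
$\dist(X,\Gamma_r)+\dist(Y,\Gamma_r)$. This bound fails when $X$ and $Y$ are
distinct points of $\Gamma_r$. The step (a)$\Rightarrow$(c) of
Lemma \ref{lem-equiv} avoids it by comparing $X$ and $Y$ with the same point of
$\Gamma_r$.
\end{remark}

\subsection{The calmness constant and an example}\label{sec3.2}

The proofs of the three theorems are complete. We now show that the method also
controls the constant. Let $(A,B)$ be $(\Omega,\Lambda_r)$ under \eqref{crit1}, or
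$(\Xi,\Lambda_r^+)$ under \eqref{crit2}, and put
\[
 \alpha:=\inf\big\{\|u+v\|\ \big|\ u\in\mathcal{N}_B(\overline X),\ \|u\|=1,\
 v\in\mathcal{N}_A(\overline X)\big\}.
\]
Limiting normal cones are closed, so $\alpha\in(0,+\infty]$.

\begin{proposition}\label{prop-const}
Inequality \eqref{calm} holds for every $\gamma>1/\alpha$, on a neighborhood that
depends on $\gamma$.
\end{proposition}
\begin{proof}
Fix $p>1$ and repeat the construction of Proposition \ref{prop-key} with the
differentiable function $q(z):=ps(\|z-x\|/d)^p$. Then \eqref{close} is unchanged,
and \eqref{normals} holds with $p^2$ in place of $4$. Suppose that \eqref{calm}
fails for some $\gamma>0$. By \eqref{EY1} or \eqref{EY2}, there is a sequence of
points $x\in A\setminus B$ tending to $\overline X$ with $s/d<1/\gamma$. The
corresponding pairs $(u,v)$ are bounded, and any cluster point shows that
$\alpha\le p^2/\gamma$. Letting $p\downarrow1$ gives $\gamma\le1/\alpha$.
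\end{proof}

\begin{example}
Let $\mathbb{X}=\mathbb{R}^{2\times2}$ with matrix units $E_{ij}$, and let $r=1$.
For $\omega\in(0,\pi/2]$, put $H:=\cos\omega\,E_{12}+\sin\omega\,E_{22}$,
$X_t:=E_{11}+tH$ and $\Omega:=\{X_t\mid t\in\mathbb{R}\}$. Since
$\det X_t=t\sin\omega$, we have $\Gamma_1=\{E_{11}\}$. Near $E_{11}$, the set
$\Lambda_1$ is the smooth hypersurface $\det X=0$, so
$\mathcal{N}_{\Lambda_1}(E_{11})=\mathbb{R}E_{22}$. Also
$\mathcal{N}_\Omega(E_{11})=H^\perp$. Hence
$\alpha=\langle E_{22},H\rangle=\sin\omega$. As $t\to0$,
\[
 \frac{\dist(X_t,\Gamma_1)}{\theta_1(X_t)}=\frac{|t|}{\sigma_2(X_t)}
 =\frac{\sigma_1(X_t)}{\sin\omega}\longrightarrow\frac1\alpha .
\]
So the threshold $1/\alpha$ in Proposition \ref{prop-const} cannot be lowered in
general.
\end{example}

\section{Application to exact penalization}\label{sec4}

To make the path from the criteria to their main use self-contained, we derive
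the global exact penalty of \cite[Theorem 4.1]{QPL}. The argument is the standard
one; compare \cite[Proposition 2.4.3]{Clarke}.

\begin{theorem}
Let $f$ be coercive and locally Lipschitz on $\Omega$, and let $\mathcal{S}_r$ be
calm at $0$ for every point of $\Gamma_r$. For all sufficiently large $\rho$, the
global minimizers of $f+\rho\theta_r$ over $\Omega$ are exactly the global
solutions of \eqref{prob}.
\end{theorem}
\begin{proof}
Both problems have solutions, and their objectives agree on $\Gamma_r$. It
therefore suffices to show that, for large $\rho$, every minimizer of
$f+\rho\theta_r$ over $\Omega$ lies in $\Gamma_r$. Suppose not, and let $f^*$ be
the optimal value of \eqref{prob}. Then there are $\rho_k\to\infty$ and
$X^k\in\Omega$ with $\theta_r(X^k)>0$ and $f(X^k)+\rho_k\theta_r(X^k)\le f^*$. By
coercivity we may assume that $X^k\to\overline X\in\Omega$. Then
$\theta_r(X^k)\to0$, so $\overline X\in\Gamma_r$, and points
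$Y^k\in\Pi_{\Gamma_r}(X^k)$ also tend to $\overline X$. Let $L$ be a Lipschitz
constant of $f$ on $\Omega$ near $\overline X$. For large $k$, \eqref{calm} gives
\[
 f^*\le f(Y^k)\le f(X^k)+L\gamma\,\theta_r(X^k)<f(X^k)+\rho_k\theta_r(X^k)\le f^*,
\]
which is impossible.
\end{proof}

\section{Conclusions}\label{sec5}

The calmness theorems of Qian, Pan and Liu follow from the triangle inequality
and one minimization whose solution cannot be feasible. The matrix structure
enters only through \eqref{EY1} and \eqref{EY2}, and no formula for the normal
cones to $\Lambda_r$ or $\Lambda_r^+$ is needed. The proof of Theorem \ref{thm1}
therefore applies to any closed constraint set whose residual is comparable to
the distance to that set. One instance is the set of vectors with at most $r$
nonzero entries, with the sum of all but the $r$ largest absolute entries as
residual.

\end{document}
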